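\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Quick Detection of High-degree Entities:\\ a Self-tuning Crawler and the Optimal Exponent\\ for Preferential Attachment Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
We study how many API requests are needed to find the entities of largest degree in an unknown network with $N$ users. A request returns a random user, the degree of a known node, or a random neighbor of a known node, and links can be followed in both directions. For degrees with tail exponent $1/\gamma$, the two-stage algorithm of Avrachenkov, Litvak, Ostroumova Prokhorenkova and Suyargulova needs about $N^{1-\gamma}$ requests. We give a crawler that also exploits how the nodes are linked, without any model or mixing assumption. On every network with polynomially many edges it finds the top-$k$ list in $O(\kappa\log^3N)$ requests. Here $\kappa$ bounds the commute time to each top entity for the best Metropolis walk with weights on dyadic degree classes, tuned with full knowledge of the network. A similar bound holds for estimating the degree tail. We then determine the complexity of detection, for fixed $k$, in affine preferential attachment graphs: it is $N^{\min(\gamma,1-\gamma)+o(1)}$. Our crawler attains this exponent, and no adaptive algorithm has a smaller one. Thus the Barab\'asi--Albert graph is the hardest case, and for $\gamma<1/2$ a lighter tail makes detection easier. For $\gamma\le1/2$ the lower bound holds even if a request returns a whole list of anonymous neighbor IDs.
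\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper is about finding the most popular entities of a large network, such as the most followed users or the largest groups, when the network can only be seen through a rate-limited API. Avrachenkov, Litvak, Ostroumova Prokhorenkova and Suyargulova~\cite{ALOS} proposed to sample users, count the entities they link to, and check the degrees of the most frequent ones. When the degrees have tail exponent $1/\gamma$, this takes about $N^{1-\gamma}$ requests in a network with $N$ nodes. The heavier the tail, the faster their algorithm.

The cost $N^{1-\gamma}$ is the waiting time until a random user happens to follow a top entity. One may hope to be faster by moving from small nodes to medium ones, and from there to large ones. There are two obstacles. First, the API does not show the degrees of neighbors, so the useful link of a node is hidden among all its other links. Second, a crawler has to decide how much effort to spend at each level of popularity, and the right choice depends on the unknown network.

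We show that the second obstacle costs only a polylogarithmic factor: one crawler competes, on every network, with the commute time of the best degree-weighted Metropolis walk. We also find the exact price of the first obstacle, at the level of exponents, in affine preferential attachment graphs. There the same crawler has the best exponent among all algorithms, and it is polynomially faster than $N^{1-\gamma}$ whenever the degrees have finite variance.

\section{Problem formulation and our contribution}\label{sec:problem}

A \emph{network} is a finite undirected multigraph without loops, with edge set $E$, a set $V$ of $N$ users, and a set $W$ of entities. We assume that every node is connected to $V$. A directed graph, or a system of users and groups, is represented as in~\cite{ALOS} by a bipartite graph $(V,W,E)$; the degree of $w\in W$ is then its in-degree. For an undirected graph we take $V=W$.

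One request returns one of the following:
\begin{enumerate}
\item a uniformly random node of $V$;
\item the degree of a known node;
\item the other end of a uniformly random edge at a known node.
\end{enumerate}
A node is known once a request has returned it, and an algorithm can only output known nodes. This is the standard model of~\cite{Eden}. Unlike the two-stage algorithm, we read one ID per request, but we need random access to the lists of both followers and followees. A \emph{top-$k$ entity} is one whose degree is at least the $k$-th largest degree in $W$.

We prove three results.

\textbf{Detection in any network (Theorem~\ref{th:detect}).} Group the nodes by degree, up to a factor of two, and consider all Metropolis walks that give a weight to each group. Suppose that one of them commutes between the starting point and a node $t$ in at most $\kappa$ steps on average. If $|E|$ is polynomial in $N$, our crawler finds $t$ in $O(\kappa\log^3N)$ requests. It knows neither $t$ nor the weights, and the rest of the network may contain arbitrary bottlenecks.

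\textbf{Estimation in any network (Theorem~\ref{th:estimate}).} The same tuning estimates sums of nonnegative functions of the nodes, such as the fraction of users of degree at least $d$. Up to logarithmic factors, it is as efficient as the best of these walks with the usual tour estimator. Extending quick detection to the degree tail was suggested in~\cite{ALOS}.

\textbf{Preferential attachment (Theorem~\ref{th:pa}).} In affine preferential attachment graphs, for every $\gamma\in(0,1)$ and fixed $k$, the complexity of detection is
\[
N^{\min(\gamma,\,1-\gamma)+o(1)}.
\]
The upper bound also covers estimation of the entire degree tail. For example, when $\gamma=1/3$, our crawler uses about $N^{1/3}$ requests for both tasks. The bounds of~\cite{ALOS} for detection and of~\cite{Eden} for the tail are about $N^{2/3}$ and $N^{3/4}$.

Section~\ref{sec:literature} reviews earlier work. Sections~\ref{sec:algorithm} and~\ref{sec:criteria} describe the algorithm and the benchmark. Section~\ref{sec:analysis} treats arbitrary networks, Section~\ref{sec:complexity} treats preferential attachment, and Section~\ref{sec:conclusion} concludes.

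\section{Related work}\label{sec:literature}

Brautbar and Kearns~\cite{BK} initiated the study of local search for high-degree nodes. A random walk with uniform jumps~\cite{ART} is used for top-$k$ detection in~\cite{ALST}. Like the two-stage algorithm, it meets a node at a rate roughly proportional to its degree, which leads to the cost $N^{1-\gamma}$. Eden et al.~\cite{Eden} approximate the degree tail in our request model. For bounded average degree and a tail bounded below by a power law, they need $N^{1/(1+\gamma)}$ requests up to logarithms.

Faster algorithms are known when the degrees of all neighbors are visible for free. Cooper, Radzik and Siantos~\cite{CRS} analyze a walk whose bias is chosen from the power-law exponent. Borgs et al.~\cite{BBCKL} and Frieze and Pegden~\cite{FP} find the first node of versions of the Barab\'asi--Albert graph in polylogarithmically many steps. It was observed in~\cite{ALOS} that steps of this kind are expensive under API constraints. Theorem~\ref{th:pa} shows that no algorithm avoids a polynomial cost. The lower bounds of Duchon, Eggemann and Hanusse~\cite{DEH} concern a different target, a late node of small degree.

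Weighting classes of nodes in a crawl was proposed by Kurant et al.~\cite{Kurant}. Our update rule, which lowers the weight of the class where the walk is found, is a variant of the idea of Wang and Landau~\cite{WL}. Round-trip times were used to judge such weights in~\cite{THT}. The rigorous analyses of these methods known to us give asymptotic convergence~\cite{Fort1}, exit times in a three-state model~\cite{Fort2}, or rates for mean-field limits~\cite{LLM}. We need a finite-time guarantee for a single target, with no mixing assumption. Restarting after every update makes this possible.

We also use tour estimators~\cite{Massoulie,ARS}, confidence bounds based on betting~\cite{WR}, and the P\'olya urn representation of preferential attachment~\cite{BBCS,Hofstad}. The weights in our lower bound are related to the path-counting method of~\cite{DMM}.

\section{Algorithm description}\label{sec:algorithm}

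Add an artificial node $s$ and join it by one edge to every node of $V$. Choosing a random neighbor of $s$ is a request of the first type. Let $\Omega$ be the enlarged node set and $\mu(x)$ the degree of $x$ in the enlarged graph. Thus $\mu(s)=N$ and $\mu(\Omega)=2(|E|+N)$.

We partition $\Omega$ into at most $K$ nonempty classes $\Omega_a$. By default we use the \emph{degree classes}: $s$ is alone, and the other nodes are grouped by $\lfloor\log_2\mu(x)\rfloor$. Then $K=O(\log\mu(\Omega))$. Section~\ref{sec:analysis} applies to any partition, provided that a degree request reveals the class.

A \emph{bias} $\lambda$ is a positive function on $\Omega$ that is constant on each class. It defines the following \emph{$\lambda$-walk}. With probability $1/2$ the walk stays at its current node $x$. Otherwise it picks a random edge at $x$ and moves to its other end $y$ with probability $\min\{1,\lambda(y)/\lambda(x)\}$. A step costs at most two requests. The walk is reversible, with stationary measure and edge conductances
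\begin{equation}\label{eq:conductance}
\pi(x)=\lambda(x)\mu(x),\quad c(xy)=\tfrac12\min\{\lambda(x),\lambda(y)\}.
\end{equation}

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Stopping probability $\varepsilon\le1/2$, number of rounds $r$, list size $k$}
\Output{The $k$ visited entities of largest degree}
\BlankLine
$\lambda\leftarrow1$ on all classes\;
\For{$i\leftarrow1$ \KwTo $r$}{
$x\leftarrow s$\;
\While{a new coin with $\Prob(\mathrm{heads})=\varepsilon$ shows tails}{
move $x$ by one step of the $\lambda$-walk\;}
halve $\lambda$ on the class of $x$\;}
\caption{Self-tuning crawler}\label{algo1}
\end{algorithm}

In words, Algorithm~\ref{algo1} walks for a geometric time, halves the weight of the class in which it stops, and starts again.

\section{Performance metrics}\label{sec:criteria}

A \emph{target} is a probability measure $\nu$ on $\Omega\setminus\{s\}$. We identify a node with the point mass on it. The resistance $R_\lambda(\nu)$ is the least energy $\sum_e\theta(e)^2/c(e)$ of a unit flow $\theta$ from $s$ that delivers $\nu(x)$ to each $x$.

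We use standard facts on electrical networks~\cite[Ch.~2]{LP}. Put $\mathcal E(f)=\sum_{e=xy}c(e)(f(x)-f(y))^2$. Let $G_0(x,y)$ be the mean number of visits to $y$ before hitting $s$, starting from $x$. Then
\begin{align}
R_\lambda(\nu)&=\max_{f\ne\mathrm{const}}\frac{(f(s)-\nu(f))^2}{\mathcal E(f)}\label{eq:dirichlet}\\
&=\sum_{x,y}\nu(x)\nu(y)\frac{G_0(x,y)}{\pi(y)}.\label{eq:green}
\end{align}
Also, the probability of reaching a set before returning to $s$ equals the effective conductance between $s$ and that set, divided by $\pi(s)$.

Our metric is
\[
\kappa_\lambda(\nu)=\pi(\Omega)R_\lambda(\nu).
\]
We call $\nu$ \emph{$\kappa$-accessible} if $\kappa_\lambda(\nu)\le\kappa$ for some bias $\lambda$. This bias may depend on the whole network and on $\nu$.

For a node $t$, the commute time identity says that $\kappa_\lambda(t)$ is the mean time for the $\lambda$-walk to go from $s$ to $t$ and back. The same metric measures the cost of estimation. For a nonzero function $g\ge0$ with $g(s)=0$, put
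\[
\Gamma=\frac1N\sum_xg(x),\quad \nu_g=\frac{g}{N\Gamma},\quad \hat g(x)=\frac{\lambda(s)g(x)}{\pi(x)}.
\]
A \emph{tour} is the walk from $s$ up to its first return. Let $Y$ be the sum of $\hat g$ along a tour.

\begin{prop}\label{prop:tour}
We have $\E Y=\Gamma$ and
\begin{equation}\label{eq:second}
\pi(s)R_\lambda(\nu_g)\le\E Y^2/\Gamma^2\le2\pi(s)R_\lambda(\nu_g).
\end{equation}
The relative variance of $Y$ times the mean length of a tour lies between $\kappa_\lambda(\nu_g)/2$ and $2\kappa_\lambda(\nu_g)$.
\end{prop}

\begin{proof}
A tour visits $x$ on average $\pi(x)/\pi(s)$ times. This gives $\E Y=\Gamma$ and the mean length $\pi(\Omega)/\pi(s)$. By the Markov property,
\[
\E Y^2=\sum_{x\ne s}\frac{\pi(x)}{\pi(s)}\,\hat g(x)\big(2G_0\hat g(x)-\hat g(x)\big).
\]
Since $0\le\hat g\le G_0\hat g$ and $\pi\hat g=\pi(s)\Gamma\nu_g$, we obtain \eqref{eq:second} from \eqref{eq:green}. Finally, $Y=0$ with probability at least $1/2$, so $\mathrm{Var}\,Y\ge\E Y^2/2$.
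\end{proof}

The next example explains why the metric includes the way back. For general partitions, no algorithm can match the one-way time within a factor polynomial in $K$.

\begin{Example}
Take a complete binary tree of depth $\Delta$, and let $V$ consist of its root. Attach three pendant nodes to a random leaf $t$, which then has the largest degree. Classify the nodes of the tree by their depth and by whether they are left or right children, so that $K=O(\Delta)$. Give weight $1$ to the classes met by the path from $s$ to $t$, and a tiny weight to the others. This walk reaches $t$ in $O(\Delta^2)$ steps with probability at least $1/2$. An algorithm that does not know $t$ must inspect a constant fraction of the $2^\Delta$ leaves.
\end{Example}

\section{Performance guarantees}\label{sec:analysis}

\subsection{One round}

Fix $\lambda$. Let $T_s$ be the hitting time of $s$, and put
\[
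h(x)=\E_x(1-\varepsilon)^{T_s},\qquad Z=\sum_x\pi(x)h(x).
\]
Note that $h\le h(s)=1$. One can think of $Z$ as the mass of the part of the network that a round can explore. A \emph{stopped tour} is a tour that is also ended, with probability $\varepsilon$, before each step.

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] A round ends at $x$ with probability $\pi(x)h(x)/Z$. A stopped tour visits $x$ on average $\pi(x)h(x)/\pi(s)$ times.
\item[(b)] A round misses a node $t$ with probability at most $2\varepsilon ZR_\lambda(t)$.
\item[(c)] For every target, $(1-\nu(h))^2\le2\varepsilon ZR_\lambda(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix and $G=\sum_{i\ge0}(1-\varepsilon)^iP^i$. Then $G(x,s)=h(x)G(s,s)$, and reversibility gives
\[
G(s,x)=G(s,s)\,\pi(x)h(x)/\pi(s).
\]
Summing over $x$, we get $\pi(s)/G(s,s)=\varepsilon Z$. A round ends at $x$ with probability $\varepsilon G(s,x)$, and it consists on average of $G(s,s)$ stopped tours. This proves (a).

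Multiply all conductances, including the loops that represent staying put, by $1-\varepsilon$. Join each $x$ to a new node $\partial$ by conductance $\varepsilon\pi(x)$. A round is the random walk on this network, run until it hits $\partial$. The effective conductance between $s$ and $\partial$ is $\pi(s)/G(s,s)=\varepsilon Z$. It is also the energy of the voltage $h$, which is at least $(1-\varepsilon)\mathcal E(h)$. Now (c) follows from \eqref{eq:dirichlet}.

An excursion from $s$ reaches $\partial$ with probability $\varepsilon Z/\pi(s)$. By Rayleigh monotonicity, it reaches $\{t,\partial\}$ with probability at least $(1-\varepsilon)/(\pi(s)R_\lambda(t))$. The probability of hitting $\partial$ before $t$ is at most the ratio of these two numbers. This proves (b).
\end{proof}

\subsection{Tuning}

Fix a $\kappa$-accessible target $\nu$. We call a bias \emph{good} if
\begin{equation}\label{eq:good}
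Z\,R_\lambda(\nu)\le8K\kappa.
\end{equation}
The algorithm does not test this condition, and its bias need not converge. Nevertheless, it cannot avoid good biases for long. For $\delta\in(0,1/2)$ put
\begin{equation}\label{eq:rounds}
r=\big\lceil3K\log(2K\mu(\Omega)/\delta)\big\rceil .
\end{equation}
Here $\mu(\Omega)$ may be replaced by any upper bound.

\begin{lemma}\label{lem:tuning}
Suppose that in each round an event called success may occur. Suppose also that its probability, given the earlier rounds, is at least $1/2$ whenever the current bias is good. Then some success occurs in $r$ rounds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Choose a bias $\lambda^\circ$ with $\kappa_{\lambda^\circ}(\nu)\le\kappa$. Scale it so that its class masses $q_a=\pi^\circ(\Omega_a)$ sum to one. Then $R_{\lambda^\circ}(\nu)\le\kappa$. For the current bias $\lambda$ define
\[
U=\sum_a\frac{q_a+1/K}{\pi(\Omega_a)}.
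\]
On $\Omega_a$ we have $\lambda^\circ/\lambda=q_a/\pi(\Omega_a)\le U$. By \eqref{eq:conductance}, every conductance is therefore at least $1/U$ times its value under $\lambda^\circ$. Hence
\begin{equation}\label{eq:RU}
R_\lambda(\nu)\le\kappa U.
\end{equation}

By Lemma~\ref{lem:round}(a), a round ends in $\Omega_a$ with probability at most $\pi(\Omega_a)/Z$. In that case the $a$-th term of $U$ doubles. So the mean increase of $U$ is at most $\sum_a(q_a+1/K)/Z\le2/Z$.

If the bias is not good, then \eqref{eq:RU} gives $ZU>8K$, and the mean increase is at most $U/(4K)$. If the bias is good, then $U$ at most doubles, while the round fails with probability at most $1/2$. Let $U_i$ be the value after $i$ rounds, and let $I_i$ indicate that all these rounds failed. In both cases
\[
\E(U_{i+1}I_{i+1}\mid\text{first $i$ rounds})\le\Big(1+\frac1{4K}\Big)U_iI_i.
\]
Initially every class has mass at least one, so $U_0\le2$ and $\E(U_rI_r)\le2e^{r/(4K)}$.

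On the other hand, some class is halved at least $r/K$ times. Therefore $U_r\ge2^{r/K}/(K\mu(\Omega))$ always. Since $\log2-1/4>1/3$,
\[
\Prob(I_r=1)\le2K\mu(\Omega)e^{-r/(3K)}\le\delta.\qedhere
\]
\end{proof}

\subsection{Detection}

\begin{theorem}\label{th:detect}
Take any network and any $\kappa\ge1$. Run Algorithm~\ref{algo1} with $\varepsilon=1/(32K\kappa)$ and $r$ as in \eqref{eq:rounds}. It makes
\[
O\big(K^2\kappa\log(K\mu(\Omega)/\delta)\big)
\]
requests on average, and it visits any given $\kappa$-accessible node with probability at least $1-\delta$.

In particular, use the degree classes, let $|E|\le N^{O(1)}$, and suppose that every top-$k$ entity is $\kappa$-accessible. Then $O(\kappa\log^3N)$ requests on average give a correct top-$k$ list with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
The mean number of requests is at most $2r/\varepsilon$. By Lemma~\ref{lem:round}(b) and \eqref{eq:good}, a round with a good bias misses the node with probability at most $16\varepsilon K\kappa=1/2$. Apply Lemma~\ref{lem:tuning}. For the last claim take $\delta=1/(2N\mu(\Omega))$ and use a union bound.
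\end{proof}

If $\kappa$ is unknown, we run the algorithm with $\kappa=1,2,4,\dots$ and keep the best list so far. This changes the time to detection by a constant factor. The algorithm does not certify that its current list is final.

A node with $F$ distinct neighbors in $V$ is joined to $s$ by $F$ disjoint paths of length two. Taking $\lambda=1$ shows that it is $8(|E|+N)/F$-accessible. So in simple networks with $|E|=O(N)$, Theorem~\ref{th:detect} recovers the bound $N/F$ of the two-stage algorithm up to logarithms, whatever the structure of the links.

\subsection{Estimation}

Given $\kappa\ge1$ and an accuracy $\eta\in(0,1/2]$, take $r$ as in \eqref{eq:rounds} and put
\begin{gather*}
\varepsilon=\frac{\eta^2}{64K\kappa},\qquad J=\Big\lceil\log_2\frac{512K\kappa}{\eta}\Big\rceil,\\
\ell=\log\frac{rJ}{\delta},\qquad B=\frac{3\cdot10^5K\kappa\ell}{\eta^2}.
\end{gather*}
At the start of each round we additionally run independent stopped tours with the current bias, until they have made $B$ visits in total. Let $Y_1,Y_2,\dots$ be the sums of $\hat g$ along the finished tours. Define $\hat\Gamma$ as the supremum of all $z>0$ such that
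\begin{equation}\label{eq:bet}
\sum_{i\le j}\log\big(1-\beta+\beta Y_i/z\big)\ge\ell
\end{equation}
for some round, some $j$, and some $\beta\in\{2^{-1},\dots,2^{-J}\}$. If there is no such $z$, put $\hat\Gamma=0$. The same tours serve all functions $g$ that can be evaluated at the visited nodes.

\begin{theorem}\label{th:estimate}
In any network this procedure makes
\[
O\big(K^2\kappa\,\eta^{-2}\,\ell\,\log(K\mu(\Omega)/\delta)\big)
\]
requests on average. For every $g\ge0$ we have $\Prob(\hat\Gamma>\Gamma)\le\delta$. If $\nu_g$ is $\kappa$-accessible, then also $\Prob(\hat\Gamma<(1-\eta)\Gamma)\le\delta$.
\end{theorem}

\begin{proof}
The mean cost is $O(rB+r/\varepsilon)$. If $g=0$ then $\hat\Gamma=0$, so let $\Gamma>0$. Given the earlier rounds, extend $Y_1,Y_2,\dots$ to an infinite i.i.d.\ sequence. By Lemma~\ref{lem:round}(a), $\E Y_i=\Gamma\nu_g(h)\le\Gamma$. Hence $\prod_{i\le j}(1-\beta+\beta Y_i/\Gamma)$ is a nonnegative supermartingale, and it ever reaches $e^\ell$ with probability at most $e^{-\ell}$. The left side of \eqref{eq:bet} is nonincreasing in $z$. A union bound over rounds and $\beta$ gives $\Prob(\hat\Gamma>\Gamma)\le\delta$.

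Now put $z=(1-\eta)\Gamma$, and call a round a success if \eqref{eq:bet} holds in it for some $j$ and $\beta$. By Lemma~\ref{lem:tuning}, it suffices to show that a good bias gives success with probability at least $1/2$.

For a good bias, Lemma~\ref{lem:round}(c) gives $\nu_g(h)\ge1-\eta/2$. Thus $X_i=Y_i/z-1$ has mean at least $\eta/2$. Stopping a tour only decreases $Y_i$, so \eqref{eq:second} gives
\[
\E X_i^2\le\E Y_i^2/z^2\le v:=8\pi(s)R_\lambda(\nu_g).
\]
Here $v\ge1$ by \eqref{eq:second}, and $v\le64K\kappa$ because $\pi(s)\le Z$. So one of the allowed values of $\beta$ lies in $[\eta/(8v),\eta/(4v)]$.

For $u\ge-1/2$ we have $\log(1+u)\ge u-u^2$ and $|\log(1+u)|\le2|u|$. Therefore $\log(1+\beta X_i)$ has mean at least $\beta\eta/4$ and variance at most $4\beta^2v$. Take $j=\lceil1024v\ell/\eta^2\rceil$. By Chebyshev's inequality, the sum in \eqref{eq:bet} is at least $j\beta\eta/8\ge\ell$, except with probability $256v/(j\eta^2)\le1/4$.

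By Lemma~\ref{lem:round}(a) and \eqref{eq:good}, the first $j$ tours make on average $jZ/\pi(s)\le B/4$ visits. So they finish within the budget, except with probability $1/4$.
\end{proof}

\section{Optimal complexity under preferential attachment}\label{sec:complexity}

Fix an integer $m\ge1$ and a real $b>-m$. Start with nodes $1$ and $2$, and $m$ edges from $2$ to $1$. Each node $v=3,\dots,N$ then sends $m$ edges to earlier nodes, one at a time. An edge chooses its end with probability proportional to the current degree plus $b$. The degrees have tail exponent $1/\gamma$, where
\[
\gamma=\frac m{2m+b}\in(0,1).
\]
The case $b=0$, $\gamma=1/2$ is the Barab\'asi--Albert graph. We take $V=W=\{1,\dots,N\}$. Requests ignore the directions of edges, and nodes are shown under random IDs that are independent of the graph.

Let $D_u$ be the degree of $u$, let $A_d=\{u:D_u\ge d\}$ for integers $d\ge1$, and put $\gamma_*=\min(\gamma,1-\gamma)$. We write $X\lesssim Y$ if $X\le Y(\log N)^C$ for large $N$, with $C$ depending only on fixed parameters. ``With high probability'' (w.h.p.) means with probability tending to one.

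\begin{theorem}\label{th:pa}
Fix $m$, $b$, $k$, $\eta\in(0,1/2]$ and $\rho>0$.
\begin{enumerate}
\item[(a)] With $\lesssim N^{\gamma_*}$ requests, Algorithm~\ref{algo1} finds a correct top-$k$ list w.h.p. With $\lesssim N^{\gamma_*}$ requests, the procedure of Theorem~\ref{th:estimate} w.h.p.\ estimates $|A_d|/N$ with relative error at most $\eta$ for all $d$ at once.
\item[(b)] Any adaptive algorithm that makes at most $N^{\gamma_*-\rho}$ requests and outputs one node outputs a top-$k$ node with probability $o(1)$, even if it knows $N$, $m$ and $b$.
\item[(c)] If $\gamma\le1/2$, then (b) holds even when a request returns the IDs of all neighbors of a known node.
\end{enumerate}
\end{theorem}

\subsection{Properties of the graph}

We use the following representation~\cite{BBCS},~\cite[Ch.~5]{Hofstad}. Let $\psi_1=1$, and let $\psi_u$, $u\ge2$, be independent with law
\[
\mathrm{Beta}\big(m+b,\ (2u-3)m+(u-1)b\big).
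\]
Given $\psi$, all edges are independent, and an edge sent by $v$ ends at $u<v$ with probability
\begin{equation}\label{eq:urn}
p_{vu}=\psi_u\prod_{u<j<v}(1-\psi_j).
\end{equation}
Put $\xi_u=u\psi_u$ and $w_u=\xi_u(N/u)^\gamma$.

\begin{lemma}\label{lem:pa}
\begin{enumerate}
\item[(a)] $\Prob(\xi_u\le y)\le Cy^{m+b}$ for all $u$ and $y>0$.
\item[(b)] W.h.p., $\xi_u\lesssim1$ for all $u\le N$, and for all $u<v\le N$,
\[
\xi_uu^{-\gamma}v^{\gamma-1}\lesssim p_{vu}\lesssim\xi_uu^{-\gamma}v^{\gamma-1}.
\]
\item[(c)] Given any $\psi$ as in (b), w.h.p.\ every node $u$ has $D_u\gtrsim1+w_u$ and receives $\lesssim1+\xi_u(x/u)^\gamma$ edges from $(u,x]$, for all $x\ge u$.
\item[(d)] Let $\log N\le M\lesssim1$. There is $\xi_0\le1$ with $\xi_0\gtrsim1$ such that w.h.p.\ each block $[2^j,2^{j+1})$, $2^j\le N$, contains at most $2^j/M$ nodes with $\xi_u<\xi_0$. We call these nodes thin and the others thick.
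\item[(e)] W.h.p., every top-$k$ node $u$ has $u\lesssim1$ and $D_u\gtrsim N^\gamma$. Moreover, every nonempty $A_d$ satisfies
\[
\max A_d\lesssim Nd^{-1/\gamma}\lesssim|A_d|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The second parameter of the Beta law is $(2m+b)u+O(1)$. The formula for its density gives (a), and it shows that the $\xi_u$ have uniformly exponential upper tails. The independent variables $\log(1-\psi_j)+(1-\gamma)/j$, $j\ge2$, have mean and variance $O(j^{-2})$. Hence their series converges almost surely. Together with \eqref{eq:urn}, this gives (b).

Given $\psi$, the number of edges from $(u,x]$ to $u$ is a sum of independent indicators. Its mean is $\lesssim\xi_u(x/u)^\gamma$, and it is $\gtrsim w_u$ when $x=N$ and $u\le N/2$. By Chernoff bounds, w.h.p.\ all these counts are within a factor of two of their means, up to an additive $O(\log N)$. Since $D_u\ge1$, and $w_u\lesssim1$ for $u>N/2$, we get (c).

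For (d), use (a) to choose $\xi_0$ with $\Prob(\xi_u<\xi_0)\le1/(M\log^2N)$. Then apply Markov's inequality to each of the $O(\log N)$ blocks.

By (b) and (c), $D_u\lesssim(N/u)^\gamma$ for all $u$. This bounds $\max A_d$. Now apply (d) with $M=\log N$. Thick nodes have $D_u\gtrsim(N/u)^\gamma$. They include $1,\dots,k$ and at least half of every initial segment of nodes. This gives the other claims in (e).
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{th:pa}(a)]
Let $A$ be either a single top-$k$ node or a nonempty set $A_d$, and let $\nu$ be uniform on $A$. We show that w.h.p.\ all these targets are $\kappa$-accessible for some $\kappa\lesssim N^{\gamma_*}$. The claim then follows from Theorems~\ref{th:detect} and~\ref{th:estimate} with $\delta=N^{-3}$, a union bound, and Markov's inequality for the cost. We construct one flow for each of the two exponents.

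\emph{The exponent $1-\gamma$.} Take $\lambda=1$. If $A$ is a single top-$k$ node, let $d$ be its degree. In both cases Lemma~\ref{lem:pa}(e) gives $d\lesssim N^\gamma$ and $d|A|\gtrsim N^\gamma$.

If $d\ge2m$, each $u\in A$ receives at least $d/2$ edges. Split the mass $1/|A|$ equally among the corresponding paths $s\to v\to u$. Each $v$ sends only $m$ edges, so no edge carries more than $2m/(d|A|)$. The loads sum to two, so the energy is $O(1/(d|A|))$. If $d<2m$, the direct edges from $s$ to $A$ give the same bound. Since $\pi(\Omega)=O(N)$, we get $\kappa_\lambda(\nu)\lesssim N^{1-\gamma}$.

\emph{The exponent $\gamma$.} To \emph{route} a measure on $V$, process the nodes $v=N,\dots,2$ in this order. Each node divides all the mass it holds equally among the $m$ edges it sent. In the end all mass is at node $1$. Route the measure that puts $1/u$ on each $u$, and let $\Theta_u$ be the total mass that node $u$ holds. We claim that, for $\psi$ as in Lemma~\ref{lem:pa}(b),
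\begin{equation}\label{eq:theta}
\E(\Theta_u^2\mid\psi)\lesssim u^{-2}.
\end{equation}

Reveal the edges ending at $u$ in the order $u=N,\dots,1$. Just before step $u$, call an edge pending if it starts above $u$ and its end is not yet revealed. The loads of pending edges are already known, and they sum to at most $1+\log N$. Let $Q_u$ be the sum of their squares. By \eqref{eq:urn}, each pending edge ends at $u$ independently with probability $\psi_u$.

Thus, given the past, $\Theta_u$ has mean at most $y_u:=1/u+\psi_u(1+\log N)\lesssim1/u$ and variance at most $\psi_uQ_u$. So
\[
\E(\Theta_u^2\mid\text{past})\le y_u^2+\psi_uQ_u.
\]
At step $u\ge2$ the sum of squares loses $\psi_uQ_u$ on average and gains $\Theta_u^2/m$. Hence $\E(Q_{u-1}\mid\text{past})\le Q_u+y_u^2$. Since $Q_N=0$, we get $\E(Q_u\mid\psi)\lesssim1/u$, and \eqref{eq:theta} follows.

Now send $1/N$ along each edge at $s$, route the resulting uniform measure, and subtract the routing of $\nu$. This is a unit flow from $s$ to $\nu$. We have $1/N\le1/u$, and $\nu(u)\lesssim1/u$ by Lemma~\ref{lem:pa}(e). So the absolute loads of the network edges at $u$ sum to $\lesssim\Theta_u$.

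Let $\vol(x)$ be the $\mu$-measure of the class of $x$, and take $\lambda=1/\vol$. Then $\pi(\Omega)\le K\lesssim1$ and $1/c(xy)\le2\vol(x)+2\vol(y)$. The edges at $s$ contribute $O(1)$ to the energy. Therefore, for all our targets at once,
\begin{equation}\label{eq:energy}
\kappa_\lambda(\nu)\lesssim1+\sum_u\Theta_u^2\,\vol(u).
\end{equation}

Put $\chi=1/\gamma-1=(m+b)/m$. The nodes in the class of $u$ have degree at least $D_u/3$, so their indices are $\lesssim ND_u^{-1/\gamma}$. Summing $\mu(v)\lesssim(N/v)^\gamma$ over these indices gives
\[
\vol(u)\lesssim ND_u^{-\chi}\lesssim N(1+w_u)^{-\chi}.
\]
Since $\chi\le m+b$, Lemma~\ref{lem:pa}(a) gives $\Prob(w_u\le y)\le Cy^\chi(u/N)^{1-\gamma}$. Splitting $[1,(N/u)^\gamma]$ into dyadic intervals, we obtain $\E(1+w_u)^{-\chi}\lesssim(u/N)^{1-\gamma}$.

By \eqref{eq:theta}, the mean of $\sum_u\Theta_u^2N(1+w_u)^{-\chi}$, restricted to the event of Lemma~\ref{lem:pa}(b), is therefore
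\[
\lesssim N^\gamma\sum_uu^{-1-\gamma}\lesssim N^\gamma.
\]
Markov's inequality and \eqref{eq:energy} give $\kappa_\lambda(\nu)\lesssim N^\gamma$ w.h.p.
\end{proof}

\subsection{Lower bounds}

We assign a value to each node, larger for older nodes, and show that one request gains little value on average. Two things could spoil this. A node may be lucky and have a much older neighbor. A thin node may have so few neighbors that the valuable ones are easy to find. We give such neighbors away for free and show that these gifts at most double the mean total value.

\begin{proof}[Proof of Theorem~\ref{th:pa}(b)]
We may assume $\rho<\gamma_*$. Put $\sigma=1/2$ if $\gamma<1/2$, and $\sigma=1-\gamma-\rho/2$ otherwise. Then $\omega:=1-\gamma-\sigma>0$ and $\min(\gamma,\sigma)\ge\gamma_*-\rho/2$.

Let $L\ge\log N$ be a power of $\log N$ such that Lemma~\ref{lem:pa} gives
\[
\xi_u\le L,\qquad p_{vu}\le L\xi_uu^{-\gamma}v^{\gamma-1},
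\]
and such that w.h.p.\ all top-$k$ nodes have index at most $L$. Put $M=L^3$ and $\Lambda=L^{3/\omega}$. Condition on a sequence $\psi$ that satisfies parts (b) and (d) of the lemma. Define
\[
\varphi(u)=\begin{cases}u^{-\sigma}&\text{if $u$ is thick},\\ Mu^{-\sigma}&\text{if $u$ is thin}.\end{cases}
\]
By Lemma~\ref{lem:pa}(d),
\begin{equation}\label{eq:block}
\sum_{2^j\le u<2^{j+1}}\varphi(u)\le2\cdot2^{j(1-\sigma)}.
\end{equation}

\emph{Free moves.} Call a move from $v$ to a neighbor $u$ free if
\begin{itemize}
\item $v$ is thick and $u<v/\Lambda$; or
\item $v$ is thin and $u<v$; or
\item $v$ is thin and $v<u\le v\xi_v^{-1/\gamma}$.
\end{itemize}
Summing over blocks with \eqref{eq:block}, we get, for $y\le v\le y'$,
\begin{align*}
\sum_{u<y}p_{vu}\varphi(u)&\le CL^2v^{-\sigma}(y/v)^\omega,\\
\sum_{v<u\le y'}p_{uv}\varphi(u)&\le CLv^{-\sigma}\xi_v(y'/v)^\gamma.
\end{align*}
By the choice of $M$ and $\Lambda$, for every $v$ and large $N$,
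\begin{equation}\label{eq:free}
m\sum_{u:\ v\to u\text{ free}}p_{\max(u,v),\min(u,v)}\,\varphi(u)\le\frac{\varphi(v)}4.
\end{equation}

\emph{Exploration.} We mark every node returned by a request. Before the next request, we open the marked unopened nodes one at a time, until none is left. Opening $v$ reveals all edges at $v$ and marks all nodes reached from $v$ by a free move. Let $\Phi$ be the sum of $\varphi$ over the marked nodes. We halt as soon as $\Phi>\zeta:=1/(2L^2)$, or an opened node violates Lemma~\ref{lem:pa}(c). Until then, the answers to all requests depend only on the revealed edges and on independent randomness.

Given the history, the unrevealed edges are independent. Their laws are \eqref{eq:urn}, conditioned to avoid the set $O$ of opened nodes. Before we halt, for every $v$,
\[
\sum_{u\in O,\,u<v}p_{vu}\le L^2\sum_{u\in O}\frac1u\le L^2\Phi\le\frac12.
\]
So the conditioning at most doubles each probability. By \eqref{eq:free}, opening $v$ increases $\Phi$ by at most $\varphi(v)/2$ on average.

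\emph{The gain from a request.} A degree request gains nothing. A uniform node gains $O(N^{-\sigma})$ on average, by \eqref{eq:block}. Consider a neighbor request at an opened node $v$. Only moves that are not free can mark a new node.

If such a move goes to $u<v$, then $v$ is thick and $u\ge v/\Lambda$. There are at most $m$ such edges. Also $D_v\gtrsim(N/v)^\gamma$ and $\varphi(u)\lesssim v^{-\sigma}$. These moves contribute $\lesssim v^{\gamma-\sigma}N^{-\gamma}$ to the mean gain.

If such a move goes to $u>v$, then $\xi_v(u/v)^\gamma\ge\xi_0$, whether $v$ is thick or thin. Suppose that a block $[x,2x)$ contains such a $u$. Then $\xi_v(x/v)^\gamma\gtrsim1$, so by Lemma~\ref{lem:pa}(c) the block sends $\lesssim\xi_v(x/v)^\gamma$ edges to $v$. Also $D_v\gtrsim\xi_v(N/v)^\gamma$. Hence the block contributes $\lesssim x^{\gamma-\sigma}N^{-\gamma}$.

Altogether, each request gains $\lesssim N^{-\min(\gamma,\sigma)}$ on average. From now on let $\Phi$ denote the final value. Openings contribute at most $\E\Phi/2$ to $\E\Phi$, because every opened node is marked. So if the mean number of requests is at most $n$, then
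\begin{equation}\label{eq:phi}
\E\Phi\lesssim nN^{-\min(\gamma,\sigma)}.
\end{equation}

For $n=N^{\gamma_*-\rho}$ this gives $\Prob(\Phi>\zeta)\lesssim N^{-\rho/2}$. A violation of Lemma~\ref{lem:pa}(c) has probability $o(1)$. Finally, every $u\le L$ has $\varphi(u)\ge1/L>\zeta$. So w.h.p.\ no request returns a top-$k$ node.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pa}(c)]
Consider an algorithm that makes $n\le N^{\gamma_*-\rho}$ requests and receives whole lists. At the cost of a constant factor, we may assume that it requests the list of every sampled node and of its output. Degree requests can be replaced by list requests.

We simulate it in the original model. When the list of $v$ is first requested, we ask for $D_v$. We then invent fresh random IDs for all edges at $v$, except the edge by which $v$ was reached. When an invented ID from this list is first requested, we draw random neighbors of $v$ until we get one that has no ID yet, and give it this ID.

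Run the exploration above for the simulation. Call a node \emph{touched} if it is marked or adjacent to an opened node. We also halt at the first \emph{collision}, which is one of the following events:
\begin{itemize}
\item an opening of $v$ reveals a new edge from $v$ to a touched node;
\item an opening of $v$ reveals two edges from $v$ to the same node;
\item a uniform sample is a touched node.
\end{itemize}
Before a collision, the revealed edges form a forest with one sampled node in each tree. So each new list in the true run consists of fresh IDs, apart from the ID of the parent. Since IDs are random, an unrequested ID in the list of $v$ belongs to a uniformly random unrequested neighbor of $v$. Hence the true run and the simulation can be coupled to agree until we halt.

Drawing $j$ new neighbors of a node takes $O(j\log N)$ requests on average, by the coupon collector bound. So \eqref{eq:phi} still gives $\E\Phi\lesssim N^{-\rho/2}$. It remains to show that a collision is unlikely.

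For $\gamma\le1/2$ we have $p_{vu}\lesssim(uv)^{-1/2}$ and $u^{-1/2}\le\varphi(u)$. Let $\Psi$ be the sum of $u^{-1/2}$ over the touched nodes. Opening $v$ increases $\Psi$ by $\lesssim v^{-1/2}\sum_u1/u\lesssim v^{-1/2}$ on average. Thus the final value satisfies $\E\Psi\lesssim\E\Phi$.

Given the history, opening $v$ causes a collision with probability $\lesssim v^{-1/2}\Psi+1/v$. The sum of $v^{-1/2}$ over the opened nodes is at most $\min(\Phi,1)$. A uniform sample causes a collision with probability at most $N^{-1/2}\Psi$, and there are at most $\sqrt N$ samples. So the total probability of a collision is $\lesssim\E\Psi+\E\Phi\lesssim N^{-\rho/2}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a crawler that tunes its own degree bias. On every network with polynomially many edges, it matches the commute time of the best degree-weighted Metropolis walk up to a polylogarithmic factor. On affine preferential attachment graphs it attains the exponent $\min(\gamma,1-\gamma)$, which no algorithm in our request model can improve. The two terms correspond to two ways of reaching a top node. One can wait for a random edge to lead there, or one can climb through nodes of growing degree and pay for searching their lists. Heavy tails speed up the first way and slow down the second.

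Several questions remain. On general networks we compare only with Metropolis walks, and we do not claim optimality among all algorithms. For $\gamma>1/2$ we have not determined the complexity with whole-list requests. Finally, we have not optimized the logarithmic factors or run experiments, so the gain on real social networks is still to be measured.

\begin{thebibliography}{99}

\bibitem{ALOS} K.~Avrachenkov, N.~Litvak, L.~Ostroumova Prokhorenkova, and E.~Suyargulova. Quick detection of high-degree entities in large directed networks. In \emph{ICDM}, 2014. arXiv:1410.0571.

\bibitem{ALST} K.~Avrachenkov, N.~Litvak, M.~Sokol, and D.~Towsley. Quick detection of nodes with large degrees. In \emph{WAW}, 2012. arXiv:1202.3261.

\bibitem{ARS} K.~Avrachenkov, B.~Ribeiro, and J.~K. Sreedharan. Inference in OSNs via lightweight partial crawls. In \emph{SIGMETRICS}, 2016.

\bibitem{ART} K.~Avrachenkov, B.~Ribeiro, and D.~Towsley. Improving random walk estimation accuracy with uniform restarts. In \emph{WAW}, 2010.

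\bibitem{BBCS} N.~Berger, C.~Borgs, J.~Chayes, and A.~Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. \emph{Ann. Probab.}, 42, 2014.

\bibitem{BBCKL} C.~Borgs, M.~Brautbar, J.~Chayes, S.~Khanna, and B.~Lucier. The power of local information in social networks. In \emph{WINE}, 2012. arXiv:1202.6033.

\bibitem{BK} M.~Brautbar and M.~Kearns. Local algorithms for finding interesting individuals in large networks. In \emph{ICS}, 2010.

\bibitem{CRS} C.~Cooper, T.~Radzik, and Y.~Siantos. A fast algorithm to find all high degree vertices in graphs with a power law degree sequence. In \emph{WAW}, 2012.

\bibitem{DMM} S.~Dereich, C.~M\"onch, and P.~M\"orters. Typical distances in ultrasmall random networks. \emph{Adv. Appl. Probab.}, 44, 2012.

\bibitem{DEH} P.~Duchon, N.~Eggemann, and N.~Hanusse. Non-searchability of random scale-free graphs. In \emph{PODC}, 2007.

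\bibitem{Eden} T.~Eden, S.~Jain, A.~Pinar, D.~Ron, and C.~Seshadhri. Provable and practical approximations for the degree distribution using sublinear graph samples. In \emph{WWW}, 2018. arXiv:1710.08607.

\bibitem{Fort1} G.~Fort, B.~Jourdain, E.~Kuhn, T.~Leli\`evre, and G.~Stoltz. Convergence of the Wang--Landau algorithm. \emph{Math. Comp.}, 84, 2015.

\bibitem{Fort2} G.~Fort, B.~Jourdain, E.~Kuhn, T.~Leli\`evre, and G.~Stoltz. Efficiency of the Wang--Landau algorithm: a simple test case. arXiv:1310.6550.

\bibitem{FP} A.~Frieze and W.~Pegden. Looking for vertex number one. \emph{Ann. Appl. Probab.}, 27, 2017. arXiv:1408.6821.

\bibitem{Hofstad} R.~van der Hofstad. \emph{Random Graphs and Complex Networks, Volume~2}. Cambridge University Press, 2024.

\bibitem{Kurant} M.~Kurant, M.~Gjoka, C.~T. Butts, and A.~Markopoulou. Walking on a graph with a magnifying glass: stratified sampling via weighted random walks. In \emph{SIGMETRICS}, 2011. arXiv:1101.5463.

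\bibitem{LLM} T.~Leli\`evre, X.~Lin, and P.~Monmarch\'e. Convergence rates for an Adaptive Biasing Potential scheme from a Wasserstein optimization perspective. arXiv:2501.17979.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{Massoulie} L.~Massouli\'e, E.~Le Merrer, A.-M. Kermarrec, and A.~Ganesh. Peer counting and sampling in overlay networks: random walk methods. In \emph{PODC}, 2006.

\bibitem{THT} S.~Trebst, D.~A. Huse, and M.~Troyer. Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. \emph{Phys. Rev. E}, 70, 2004.

\bibitem{WL} F.~Wang and D.~P. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. \emph{Phys. Rev. Lett.}, 86, 2001.

\bibitem{WR} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86, 2024.

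\end{thebibliography}

\end{document}
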